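# Independent Component Analysis with Fitted Normal Inverse Gaussian Densities Is Locally Stable under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-group independent component analysis fits a normal inverse Gaussian (NIG) density to each latent factor by maximum likelihood. We ask whether this fit can repel the true loading matrix when the factors are not NIG, and show that it cannot. For every law with finite variance, and every local maximizer of its expected NIG log-likelihood, the variance times the expected curvature of the fitted negative log-density exceeds one. This inequality gives the classical stability condition, and its constant is sharp. A maximizer exists for every skewed or leptokurtic law with finite variance, a bounded density and support unbounded on both sides. For a fixed number of such factors and a vanishing penalty level $\lambda_n$, the penalized likelihood has a local maximizer that recovers the invertible loading matrix, up to row scales, at rate $n^{-1/2}+\lambda_n$. At the population level, sequentially extracted NIG factors never load on Gaussian noise. Consistency of the global maximizer is not claimed.

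**Keywords:** Misspecified likelihood, Stability condition, Normal inverse Gaussian distribution, Bessel function inequality

## 1 Introduction

Estimating independent factors by likelihood requires a density for variables that are never observed. In independent component analysis (ICA) a wrong density is sometimes harmless and sometimes fatal. With suitable centring and scaling the true loading matrix remains a stationary point of the expected likelihood, but it can be a saddle. Which case occurs is decided by a stability condition linking the working density to the unknown law (Amari et al.; 1997; Pham and Garat; 1997; Cardoso; 2000), see Forré (2026) for a recent account.

The condition has been handled in several ways. It can be assumed, as in Gouriéroux et al. (2017) and Risk et al. (2019, Assumption 5). It can be enforced by switching the sign of a nonlinearity (Hyvärinen and Oja; 1998), or by projecting the true score on a linear space containing the identity (Pham and Garat; 1997). Alternatively, the densities can be estimated nonparametrically. Samworth and Yuan (2012) proved a global consistency theorem for the infinite-dimensional log-concave family without assuming log-concave factors.

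The sparse-group ICA (SG-ICA) method of Chen et al. (2018) takes none of these routes. It alternates between updating the loading matrix and fitting a four-parameter NIG density (Barndorff-Nielsen; 1997) to each factor. Its theory assumes the information equality, which generally fails when the factors are not NIG. Nothing in the fitting step refers to stability. It is therefore natural to ask which factor laws make the fitted density unstable.

We show that, among laws with finite variance, there are none: whenever the fit exists, it is stable. No symmetry, smoothness or closeness to the NIG family is required. To our knowledge this property is new, and it removes, for the NIG likelihood, the mismatch assumption in the pseudo-likelihood theory above. We also give conditions for the fit to exist and derive the consequences for the penalized estimator.

Section 2 states the results. Section 3 gives two examples on their sharpness, and Section 4 concludes. Proofs are in the Appendix.

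## 2 ICA with fitted NIG densities

### 2.1 Classical stability condition

Let $\mathbf X$ be a $p$-dimensional random vector such that

$$\mathbf Z=B_0\mathbf X \tag{1}$$

has independent components with mean zero and unit variance, where $B_0$ is invertible. For a random variable $Y$ and a working density $f$ with $\psi=-(\log f)'$, define the stability index

$$\kappa=\operatorname{Var}(Y)\,E\psi'(Y). \tag{2}$$

Let $\kappa_j$ be the index of $Z_j$. Perturb $B_0$ to $(I+\Delta)B_0$, where $\Delta$ has zero diagonal. At $\Delta=0$ the expected log-likelihood has zero gradient and second differential

$$-\sum_{j<l}\left(\kappa_j\Delta_{jl}^2+2\Delta_{jl}\Delta_{lj}+\kappa_l\Delta_{lj}^2\right). \tag{3}$$

This is negative definite if every $\kappa_j>1$. It has a positive direction if two indices are below one.

### 2.2 Stability of the NIG fit

Let $\Theta=\{\theta=(\phi,\beta,\delta,\mu):|\beta|<\phi,\ \delta>0\}$ and $\gamma=\sqrt{\phi^2-\beta^2}$. The NIG density is

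$$f_\theta(y)=\frac{\phi\delta}{\pi}\frac{K_1(\phi r)}{r}\exp\{\delta\gamma+\beta(y-\mu)\},\qquad r=\sqrt{\delta^2+(y-\mu)^2},$$

where $K_\nu$ is the modified Bessel function. Write $\psi_\theta=-(\log f_\theta)'$. An *NIG fit* of $Y$ is any local maximizer in $\Theta$ of $\ell(\theta)=E\log f_\theta(Y)$.

**Theorem 1.** Let $Y$ have finite variance and let $\theta$ be an NIG fit of $Y$. Then

$$\operatorname{Var}(Y)\,E\psi_\theta'(Y)>1 .$$

If $Y$ has density $f_\theta$, this is the Cramér–Rao inequality. Otherwise the likelihood equations bound $E\psi_\theta^2$ instead of $E\psi_\theta'$, and the second-order condition gives a bound with the variance of $f_\theta$ in place of that of $Y$. Neither is the required statement. Theorem 1 includes empirical distributions, so it also holds in every finite sample in which the fitting step reaches a local maximum.

Some laws have no fit. A normal law has none, because Stein's identity and the likelihood equations would give $\kappa=1$. The next result covers the features for which the NIG family is usually chosen.

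**Theorem 2.** Let $Y$ have mean zero, unit variance, a bounded density, and support unbounded above and below. Suppose that $3<EY^4\le\infty$, or that $EY^4\le3$ and $EY^3\neq0$. Then the set of global maximizers of $\ell$ is a non-empty compact subset of $\Theta$.

### 2.3 Extraction of a reduced number of factors

Suppose now that $\mathbf X$ is an invertible linear image of $(\mathbf Z,\mathbf G)$. Here $\mathbf Z\in\mathbb R^q$ has a finite non-singular covariance matrix, and $\mathbf G\in\mathbb R^{p-q}$ is standard normal and independent of $\mathbf Z$. Factors can be extracted one at a time with the criterion

$$J(b,\theta)=E\log f_\theta(b^\top\mathbf X)+\tfrac12\log\operatorname{Var}(b^\top\mathbf X),$$

which, up to a constant, is the likelihood gain over the best normal density.

**Theorem 3.** For $j=1,\dots,l$, let $\theta_j$ be an NIG fit of $b_j^\top\mathbf X$. Let $b_j\ne0$ be a stationary point of $J(\cdot,\theta_j)$ on the subspace where $b^\top\mathbf X$ is uncorrelated with $b_1^\top\mathbf X,\dots,b_{j-1}^\top\mathbf X$. Then each $b_j^\top\mathbf X$ is a linear function of $\mathbf Z$ alone. In particular, $l\le q$.

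This statement covers all stationary points, wherever they lie. It combines Theorem 1 with Stein's identity, used as in Blanchard et al. (2006). Goyal and Shetty (2018) exploit an analogous property of the exact entropy.

### 2.4 Asymptotic properties

Return to (1) with fixed $p$. For a square loading matrix with rows $b_j^\top$, the SG-ICA criterion is

$$\mathbf P=\sum_{i=1}^n\sum_{j=1}^p\log f_j(b_j^\top\mathbf X_i)+n\log|\det B|-n\lambda_n\sum_{j=1}^p\{\alpha\|b_j\|_1+(1-\alpha)\|b_j\|_2\},$$

where $0\le\alpha\le1$. It is maximized over $B$ and NIG densities $f_j$ of unit variance. We use the following conditions.

**C1.** The observations are IID and follow (1).

**C2.** For each $j$, the set $\Theta_j$ of global maximizers of $E\log f_\theta(Z_j)$ is non-empty and compact.

**C3.** Each $\Theta_j$ consists of one point $\theta_j$.

Theorem 2 gives sufficient conditions for C2. No information equality or Hessian condition is assumed.

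**Theorem 4.** Assume C1, C2 and $\lambda_n\to0$. With probability tending to one, $\mathbf P$ has a local maximizer with $\widehat B=\widehat D(I+\widehat\Delta)B_0$, where $\widehat D$ is positive diagonal, $\widehat\Delta$ has zero diagonal, and

$$\|\widehat\Delta\|=O_p(n^{-1/2}+\lambda_n).$$

If also C3 holds and $\sqrt n\lambda_n\to0$, then $\sqrt n\widehat\Delta$ is asymptotically centred normal. With $\iota_j=E\psi_{\theta_j}^2(Z_j)$, the limiting variance of its off-diagonal entry $(j,l)$ is

$$\frac{\kappa_l^2\iota_j+\iota_l-2\kappa_l}{(\kappa_j\kappa_l-1)^2}.$$

The variance has the usual sandwich form (Pham and Garat; 1997). Theorem 1 ensures that its denominator is non-zero and that the consistent solution is a maximum.

## 3 Examples

**The constant is sharp.** Let $Y$ be NIG with $\theta=(\gamma,0,1,0)$. Then $\operatorname{Var}(Y)=1/\gamma$, while (6) and (7) below give $E\psi'_\theta\le1+\gamma$. Hence $\kappa\to1$ as $\gamma\to\infty$.

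**The shape must be fitted.** Freeze any symmetric NIG shape, centred at zero, and fit only the scale. The scale equation is $E[Y\psi(Y)]=1$, and $y\psi(y)$ increases from $0$ to $\infty$ in $|y|$. Take $Y=\pm y_0$ with equal probabilities, where $y_0\psi(y_0)=1$. Since $\psi(y)/y$ has negative derivative for $y>0$, we get $\kappa=y_0^2\psi'(y_0)<1$.

Now replace $Y$ by $\pm M$ with probability $M^{-3}$ and add independent $N(0,1/M)$ noise. As $M\to\infty$, the fitted scale and $\kappa$ converge to their previous values, while the kurtosis diverges. For two independent factors with this law and large $M$, the truth is not a local maximum under the frozen shape. By Theorems 1 and 2, it becomes one when all four parameters are fitted.

## 4 Conclusion

The NIG step of SG-ICA supplies the stability condition that pseudo-likelihood theory normally assumes, for every finite-variance factor that has a fit. This yields a consistent local estimator under misspecification and excludes Gaussian noise from sequentially extracted population factors. Whether every global maximizer of the expected NIG likelihood separates the independent factors remains open.

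## References

Amari, S., Chen, T.-P. and Cichocki, A. (1997). Stability analysis of learning algorithms for blind source separation, *Neural Networks* **10**: 1345–1351.

Barndorff-Nielsen, O. (1997). Normal inverse Gaussian distributions and stochastic volatility modelling, *Scandinavian Journal of Statistics* **24**: 1–13.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution, *Journal of Machine Learning Research* **7**: 247–282.

Cardoso, J.-F. (2000). On the stability of source separation algorithms, *Journal of VLSI Signal Processing* **26**: 7–14.

Chen, Y., Niu, L., Chen, R.-B. and He, Q. (2018). Sparse-group independent component analysis with application to yield curves prediction. Manuscript, July 26.

Forré, P. (2026). Foundations of independent component analysis, arXiv:2608.13229.

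Gouriéroux, C., Monfort, A. and Renne, J.-P. (2017). Statistical inference for independent component analysis: Application to structural VAR models, *Journal of Econometrics* **196**: 111–126.

Goyal, N. and Shetty, A. (2018). Non-Gaussian component analysis using entropy methods, arXiv:1807.04936.

Grosswald, E. (1976). The Student t-distribution of any degree of freedom is infinitely divisible, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **36**: 103–109.

Hyvärinen, A. and Oja, E. (1998). Independent component analysis by general nonlinear Hebbian-like learning rules, *Signal Processing* **64**: 301–313.

Ismail, M. E. H. (1977). Bessel functions and the infinite divisibility of the Student t-distribution, *Annals of Probability* **5**: 582–585.

Löwner, K. (1934). Über monotone Matrixfunktionen, *Mathematische Zeitschrift* **38**: 177–216.

Pham, D. T. and Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach, *IEEE Transactions on Signal Processing* **45**: 1712–1725.

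Risk, B. B., Matteson, D. S. and Ruppert, D. (2019). Linear non-Gaussian component analysis via maximum likelihood, *Journal of the American Statistical Association* **114**: 332–343. Numbering as in arXiv:1511.01609.

Ruiz-Antolín, D. and Segura, J. (2016). A new type of sharp bounds for ratios of modified Bessel functions, arXiv:1606.02008.

Samworth, R. J. and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation, *Annals of Statistics* **40**: 2973–3002.

van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press.

## A Appendix

### A.1 Bounds for a Bessel ratio

For $z>0$ define

$$t=\frac{zK_0(z)}{K_1(z)},\quad d=t^2+t-z^2,\quad u=\frac{z^2}{t+2},\quad e=t-u=\frac{t+d}{t+2},\quad \epsilon=1-e=\frac{2-d}{t+2}.$$

Note that $0<t<z$. A dot denotes differentiation in $\log z$. From $K_0'=-K_1$ and $K_1'=-K_0-K_1/z$,

$$\dot t=t+d,\qquad \dot d=(2t+3)d-t,\qquad \dot u=(2-e)u,\qquad \dot e=e(2+e)-2u(1-e).$$

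The standard expansions at infinity give $t=z-\frac12+\frac3{8z}-\frac3{8z^2}+O(z^{-3})$. Hence $d=\frac12-\frac3{4z}+O(z^{-2})$ and $u\epsilon\to\frac32$.

**Lemma 1.** The function $e$ is increasing, $0<e<1$, and

- (a) $\dfrac e2\le d\le\dfrac12-\dfrac4{3(2t+3)}$;
- (b) $t-d\ge at-a^4/8$ for $0<a\le2/3$;
- (c) $u\ge\frac43e^{3/2}$;
- (d) $u\ge U(e):=\dfrac{9e^2}{2(1-e)(2+e)}$.

*Proof.* We use Riccati comparison, as in Ruiz-Antolín and Segura (2016). A smooth function $\Gamma$ is positive on $(0,\infty)$ under either of two rules:

- (i) it is eventually positive, and $\dot\Gamma<0$ at every zero;
- (ii) it tends to zero at infinity, and $\dot\Gamma<0$ wherever $\Gamma\le0$.

At a zero of $\Gamma=t+d$ we have $\dot\Gamma=-t(2t+4)$, so $t+d>0$ by (i).

At a zero of $\Gamma=\frac12-\frac4{3(2t+3)}-d$ we have $d<\frac12$ and

$$\dot\Gamma=\frac{8(t+d)}{3(2t+3)^2}-\frac16<0,$$

because $16t+8\le(2t+3)^2$. Rule (i) gives the upper bound in (a).

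For $\Gamma=\dot d$ we have $\dot\Gamma=(2t+3)\Gamma-(1-2d)(t+d)$, so $\dot d>0$ by (ii). This is equivalent to $d>e/2$. Since $t$ and $d$ increase, $\epsilon$ decreases, and it lies in $(0,1)$.

For (b), at a zero of $\Gamma=(1-a)t+a^4/8-d$,

$$\dot\Gamma=-2(1-a)t^2+(a^2-a^4/4)t-(2+a)a^4/8 .$$

The discriminant is $a^4\{(1-a^2/4)^2-(1-a)(2+a)\}<a^4(a+3a^2/4-1)\le0$. Rule (i) applies.

For (c), put $x=\sqrt e$. At a zero of $\Gamma=u-\frac43e^{3/2}$,

$$-2\dot\Gamma/u=8x^3+5x^2-8x+2=2x(2x-1)^2+(13x^2-10x+2)>0,$$

and (i) applies again.

For (d), take $\Gamma=\log\{u/U(e)\}$ and note that $U'/U=(4-e)/\{e(1-e)(2+e)\}$. Where $\Gamma\le0$ we have $\dot e\ge e(1-e)(4-e)/(2+e)$, so

$$\dot\Gamma\le2-e-\frac{(4-e)^2}{(2+e)^2}=-\frac{(1-e)(8-4e-e^2)}{(2+e)^2}<0.$$

Rule (ii) finishes the proof. ∎

Part (a) gives $\epsilon(u+3-\epsilon)=\epsilon(t+2)\le(3+\epsilon)/2$. Part (d) reads $2u\ge9e^2/\{\epsilon(3-\epsilon)\}$, which is at least $3/\epsilon-5$. Consequently

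$$\epsilon\le\frac{3/2}{u+3/2},\qquad\frac{1+\epsilon}{t+2}\ge\frac1{u+3/2},\qquad\frac{e^2(t+2)}u\le\frac{9-\epsilon^2}9\le1. \tag{4}$$

We also use the representation of Grosswald (1976) and Ismail (1977), in which $J_1,Y_1$ are the ordinary Bessel functions:

$$\frac{K_0(z)}{zK_1(z)}=\frac4{\pi^2}\int_0^\infty\frac{dx}{x(z^2+x^2)\{J_1^2(x)+Y_1^2(x)\}},\qquad z>0. \tag{5}$$

### A.2 Moment inequalities at a fit

The NIG family and the index (2) are invariant under changes of location and scale, so we take the fit to have $\mu=0$ and $\delta=1$. Put $r^2=1+Y^2$ and $z=\phi r$, and define

$$w=\frac{t+2}{r^2}=\frac{\phi^2}u,\qquad h=-2\frac{\partial w}{\partial(r^2)}=\frac{(1+\epsilon)w}{r^2}=\frac{(1+\epsilon)w^2}{t+2}.$$

Then $w$ decreases in $r$, and

$$\psi=Yw-\beta,\qquad\psi'=w-Y^2h=h-\epsilon w. \tag{6}$$

Derivatives of $\log f_\theta(y)$ up to order two are $O(1+|y|)$, locally uniformly in $\theta$, so we may differentiate under the expectation. Set $m=1+\gamma$ and $N=\phi^2/\gamma\ge\gamma$. The likelihood equations for $\beta,\mu,\delta,\phi$ are

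$$EY=\beta/\gamma,\qquad E[Yw]=\beta,\qquad Ew=m,\qquad Et=N. \tag{7}$$

As $Y^2w=t+2-w$, they give $\operatorname{Cov}(Y,\psi)=1$. In particular $\operatorname{Var}(Y)>0$. Define

$$s=\frac1{\gamma\operatorname{Var}(Y)},\qquad A=E\psi',\qquad V=\operatorname{Var}(w),\qquad R=E[\epsilon Yw],$$

$$\zeta=E[ew],\qquad Q=E[\epsilon w]=m-\zeta,\qquad\bar d=Ed,\qquad H=N-\bar d.$$

Theorem 1 states that $A>\gamma s$.

**Lemma 2.** At a fit,

$$V\ge(N-\gamma)s,\qquad V\ge Hs^2+(N-2\zeta)s,\qquad V\le1+\zeta-\gamma s, \tag{8}$$

$$(A+Q)(H+4)\ge(m+Q)^2+4V, \tag{9}$$

$$A\ge\gamma^2/N+2R^2. \tag{10}$$

*Proof.* Using (7), $tw=\phi^2+ew$ and $z^2=t^2+t-d$, we obtain

$$\operatorname{Cov}(Y,w)=-\frac\beta\gamma,\quad\operatorname{Cov}(t,w)=\zeta-N,\quad\operatorname{Var}(t)=\frac Ns-H,\quad E\psi^2=1+\zeta-V.$$

The three parts of (8) follow from Cauchy–Schwarz for $(Y,w)$, from $\operatorname{Var}(w+st)\ge0$, and from Cauchy–Schwarz for $(Y,\psi)$.

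By (5), $w=\int(v+r^2)^{-1}\nu(dv)$ for a positive measure $\nu$ on $[0,\infty)$, and so $h=2\int(v+r^2)^{-2}\nu(dv)$. Cauchy–Schwarz gives the two-point inequality of Löwner (1934):

$$h_1h_2(r_1^2-r_2^2)^2\ge4(w_1-w_2)^2 .$$

Taking expectations over two independent copies of $Y$ yields $Eh\,E[r^4h]-(E[r^2h])^2\ge4V$. Since $Eh=A+Q$, $E[r^2h]=m+Q$ and $r^4h=t-d+4$, this is (9).

The second derivatives of $\ell$ at the fit include

$$\ell_{\mu\mu}=-A,\quad\ell_{\mu\beta}=-1,\quad\ell_{\mu\phi}=\frac{\beta-R}\phi,\quad\ell_{\beta\beta}=-\frac{\phi^2}{\gamma^3},\quad\ell_{\beta\phi}=\frac{\beta\phi}{\gamma^3},\quad\ell_{\phi\phi}=-\frac{\beta^2}{\gamma^3}-\frac{\bar d}{\phi^2}.$$

Maximality in the direction $(1,b+c\beta,c\phi)$ of $(\mu,\beta,\phi)$ gives

$$A+2b+\phi^2b^2/\gamma^3+2cR+c^2\bar d\ge0.$$

Take $b=-\gamma^3/\phi^2$ and $c=-2R$, and use $\bar d\le\frac12$, to get (10). ∎

Let $\widetilde E[\cdot]=E[w\,\cdot]/m$, and put $\bar e=\widetilde Ee=\zeta/m$ and $k=N/(2N+3)$. The function $U$ is increasing and convex, and

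$$\widetilde Eu=\frac{N\gamma}{1+\gamma}\le\frac{N^2}{1+N}=U(2k).$$

Jensen's inequality and Lemma 1(a,d) therefore give

$$\bar e\le2k,\qquad\frac{\bar e}2\le\bar d\le k+\frac{1-2k}{18}. \tag{11}$$

The lower bound on $\bar d$ also uses $\bar e\le Ee$, which holds because $e$ increases and $w$ decreases in $r$.

### A.3 Proof of Theorem 1

Suppose that $A\le\gamma s$. Put $\tau=\gamma/N$ and $\xi=Ns$. By (8) and (10),

$$A\le\tau\xi,\qquad V\ge(1-\tau)\xi,\qquad\gamma+2R^2/\tau\le\xi\le1+\zeta<\gamma+2. \tag{12}$$

By (4) and (6), $\psi'\ge wg(w)$, where $g(w)=w(w-\frac32)/(\phi^2+\frac32w)$ is convex on $w>0$. Thus $A\ge mg(W)$ with $W=\widetilde Ew=m+V/m$. Combining this with (12),

$$W\left\{m\left(\gamma-\tfrac12\right)+\left(1-\tfrac52\tau\right)\xi\right\}\le\gamma^2\xi. \tag{13}$$

We derive a contradiction in five cases, which together cover $0<\gamma\le N$.

**Case 1: $N\ge3\gamma$ and $\gamma\ge1/2$.** The braces in (13) are at least $m(\gamma-\frac12)+\xi/6$, and $W\ge m+2\xi/(3m)$. Multiplying and dropping the positive term in $\xi^2$ gives

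$$m^2\left(\gamma-\tfrac12\right)+\xi\left\{(5\gamma-1)/6-\gamma^2\right\}<0.$$

The left side is affine in $\xi$. It is non-negative at $\xi=0$, and equals $(2\gamma-1)(\gamma+5)/6\ge0$ at $\xi=\gamma+2$. This contradicts (12).

**Case 2: $N\ge3$ and $\gamma\le1/2$.** Since $E[r^2w^2]=N\gamma+\zeta+2m$, Cauchy–Schwarz gives

$$N\,Er^{-2}\ge\frac{Nm^2}{N\gamma+3m}\ge\frac{m^2}{\gamma+m}\ge1.$$

By (4), $(ewr)^2\le\phi^2$. Hence

$$(\beta-R)^2=(E[eYw])^2\le\phi^2(1-Er^{-2})\le\phi^2-\gamma,$$

so $2\beta R\ge\gamma(1-\gamma)$. As $\beta^2\le N\gamma$, (12) yields $\xi\ge\gamma+(1-\gamma)^2/2\ge\frac12$. But (13), with $W\ge1$ and $\tau\le\gamma/3$, gives

$$\left(1-\tfrac56\gamma-\gamma^2\right)\xi\le\tfrac12(1-\gamma-2\gamma^2),$$

which forces $\xi<\frac12$.

**Case 3: $3\gamma\le N\le3$ and $\gamma\le1/2$.** Put $c=\phi^2/2$ and $g_1(w)=w^2/(w+c)$, which is increasing and convex. The identity

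$$(1+\epsilon)(1+u/2)-\epsilon(t+2)=e^2+ue/2$$

shows that $h\ge\epsilon wg_1(w)$. Both $\epsilon$ and $g_1(w)$ decrease in $r$, so their covariance under $\widetilde E$ is non-negative. With Jensen's inequality,

$$A\ge Q\{g_1(W_0)-1\},\qquad W_0=m+(1-\tau)\xi/m\le W.$$

By (11), $Q\ge3m/(2N+3)$. Therefore $A\le\tau\xi$ implies

$$m\gamma+\left(1-2\tau-\tfrac23\gamma\right)\xi\le m\,\frac{cW_0}{c+W_0}. \tag{14}$$

The coefficient of $\xi$ is non-negative. If $N\le2$, the right side is below $mc\le m\gamma$, a contradiction.

If $N>2$, use $\tau\le\gamma/2$, $c\le3\gamma/2$, $mW_0\le m^2+\xi$, and

$$\frac{cW_0}{c+W_0}=\min_x\{(1-x)^2c+x^2W_0\}\le\left(1-\frac\gamma2\right)^2c+\frac{\gamma^2}4W_0.$$

Then (14) gives

$$\left(1-\tfrac53\gamma-\tfrac14\gamma^2\right)\xi\le m\gamma\left(\tfrac12-\tfrac54\gamma+\tfrac58\gamma^2\right).$$

The left coefficient is positive and $\xi\ge\gamma$. Hence $\frac12-\frac{11}{12}\gamma+\frac18\gamma^2(3-5\gamma)\le0$, which is false for $\gamma\le\frac12$.

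In the two remaining cases $N\le3\gamma$, so $s\ge\tau\ge\frac13$ by (12). Insert the second inequality of (8) into (9) and into the third inequality of (8). With $A\le\gamma s$ and $(m+Q)^2=\zeta^2+4mQ$, we obtain

$$F_1:=4Hs^2+\{4(N-\gamma)-8\zeta-\gamma H\}s+(4\gamma-H)(m-\zeta)+\zeta^2\le0,$$

$$F_2:=Hs^2+(N+\gamma-2\zeta)s-1-\zeta\le0.$$

**Case 4: $N\le3\gamma$ and $\gamma\le3/8$.** Put $a=(64\gamma/81)^{1/3}\le\frac23$ and $x=H/\gamma$. Lemma 1(b) gives $H\ge a\gamma-a^4/8$, so $0.9a\le x\le3$. Lemma 1(c), Jensen's inequality and $9m/16\le64/81$ give

$$\zeta\le(9m/16)^{1/3}(N\gamma)^{2/3}\le a\gamma^{1/3}N^{2/3}\le a(\gamma+2N)/3\le a\gamma+(N-\gamma)/2.$$

Use this in the linear coefficient of $F_1$, and minimize the constant term over $\zeta$:

$$F_1/\gamma\ge4xs^2-(8a+\gamma x)s+(4-x)(1+\gamma x/4).$$

Since $16a\gamma\le4$ and $\gamma\le4(4-x)$, minus the discriminant is at least $60x-16x^2-64a^2$. This concave function is positive at $x=3$. At $x=0.9a$ it equals $a(54-76.96a)>0$. Hence $F_1>0$, a contradiction.

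**Case 5: $N\le3\gamma$ and $\gamma\ge3/8$.** Here $\frac1{10}\le k<\frac12$ and $N=3k/(1-2k)$. We show that $F=F_1+NkF_2$ is positive, treating it as a polynomial in its arguments.

First we reduce the range of $(\zeta,\bar d)$. Whenever $0\le\zeta\le2km$ and $\bar d\ge0$,

$$\frac{\partial F}{\partial\zeta}=-8s-4\gamma+H+2\zeta-Nk(2s+1)\le-\frac83+4k-\frac N3<-2,$$

$$\frac{\partial F}{\partial\bar d}=-(4+Nk)s^2+\gamma s+m-\zeta\le\frac{\gamma^2}{4(4+Nk)}+m\le2m.$$

We used $k/(1-2k)\ge4k-\frac12$ and $4+Nk\ge N/2$. Consider the path $(mx,\max\{\bar d,x/2\})$ for $\bar e\le x\le2k$. By (11) it starts at $(\zeta,\bar d)$, and by the two bounds $F$ decreases along it. It thus suffices to treat

$$\zeta=2km,\qquad H=N-k-\eta,\qquad0\le\eta\le(1-2k)/18.$$

Next fix $N$, $\eta$ and $\varsigma=s/m$, noting that $\varsigma\ge\tau/m\ge1/(N+3)$. As a function of $\gamma$, $F/m$ is an affine function minus $Nk/(1+\gamma)$, hence concave. It remains to prove $F>0$ at $\gamma=N$ for all $s$, and at $\gamma=N/3$ for $s\ge\frac13$.

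*The endpoint $\gamma=N$.* Here $\zeta=N-k$, and $F=c_0+c_1(s-1)+c_2(s-1)^2$ with

$$c_0=2k-k^2+\eta(N-Nk+k-3),\qquad c_1=-2Nk-(8-3k)\eta,\qquad c_2=(4+Nk)H.$$

We have $H\ge2k$, because $N-3k\ge6k^2>\frac1{18}$, so $c_2>0$. As $F$ is affine in $\eta$, we check $4c_0c_2>c_1^2$ at its two extreme values.

For $\eta=0$,

$$(1-2k)^2(4c_0c_2-c_1^2)=4k^2\{2(2-k)^2(2-k-3k^2)-9k^2\}\ge4k^2\left(\tfrac{27}8-\tfrac94\right)>0.$$

For $\eta=(1-2k)/18$, we have $18^2(1-2k)^2(4c_0c_2-c_1^2)=T_1T_2-T_0^2$, where

$$T_0=108k^2+(8-3k)(1-2k)^2>0,$$

$$T_1=(2-k)(32k^2+40k-1),\qquad T_2=4(2-3k)(46k-23k^2-3).$$

The differences

$$T_1-T_0=-10+116k-128k^2-20k^3,\qquad T_2-T_0=-32+439k-888k^2+288k^3$$

are concave on $[\frac1{10},\frac12]$. Their endpoint values are $0.3,\ 13.5$ and $3.308,\ 1.5$, respectively. So $T_1T_2>T_0^2$.

*The endpoint $\gamma=N/3$.* Here $\gamma=k/(1-2k)$ and $\zeta=\gamma+k$. With $x=s-\frac13\ge0$, we have $F=c_0+c_1x+c_2x^2$, where

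$$c_0=\tfrac\gamma9(2+23k-48k^2)+\eta\left\{\tfrac\gamma3(1-k)+\tfrac59-k\right\}\ge\tfrac49k,$$

$$c_1=H\left(\tfrac83-k\right)-8k+3(\gamma-k)^2\ge-\tfrac{11}3k,\qquad c_2=(4+Nk)H\ge8k.$$

These bounds use $H\ge2k$ and $2+23k-48k^2\ge4(1-2k)$ on $[\frac1{10},\frac12]$. Thus $F\ge k(\frac49-\frac{11}3x+8x^2)$. The last quadratic has discriminant $-\frac79$, so $F>0$.

This contradicts $F_1,F_2\le0$. All five cases are impossible, so $A>\gamma s$. ∎

### A.4 Proof of Theorem 2

We first show that some NIG density fits strictly better than the standard normal density $\varphi$, which is the best normal fit.

Suppose $EY^4>3$. Take $\theta=(\sqrt M,0,\sqrt M,0)$ and $v=\sqrt{1+y^2/M}$. The expansion of $K_1$ gives, uniformly in $y$ as $M\to\infty$,

$$\log\frac{f_\theta(y)}{\varphi(y)}=\left\{\frac{y^2}2-M(v-1)\right\}-\frac32\log v+\frac3{8Mv}+O(M^{-2}).$$

The braces are non-negative and $M\log v\le y^2/2$. By Fatou's lemma,

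$$\liminf_{M\to\infty} M\,E\log(f_\theta/\varphi)\ge(EY^4-3)/8>0.$$

Otherwise, reflect $Y$ if necessary so that $EY^3>0$. Take $\theta=(2\sqrt M,\sqrt{2M},\sqrt{M/2},-\sqrt{M/2})$ and $v=1+y\sqrt{2/M}$. Uniformly in $y$,

$$\log\frac{f_\theta(y)}{\varphi(y)}=\frac{y^2}2-M\left(\sqrt{2+2v^2}-v-1\right)-\frac34\log\frac{1+v^2}2+O(M^{-1}).$$

The square root has bounded third derivative and the logarithm has bounded first derivative. So $\sqrt M\log(f_\theta/\varphi)$ is $O(1+|y|^3)$, and it tends to $(y^3-3y)/\sqrt8$. Its expectation is eventually positive.

Now take a maximizing sequence. As $Y$ has finite entropy, the sequence minimizes the Kullback–Leibler divergence from the law of $Y$. This divergence is lower semicontinuous under weak convergence on $[-\infty,\infty]$.

An NIG variable can be written as $\mu+\beta\delta^2T+\delta\sqrt TG$. Here $T$ is the passage time to level one of a Brownian motion with drift $\delta\gamma$, and $G$ is an independent standard normal variable. Along a subsequence, the variables thus have the form $a_i+b_iS_i$ with $b_i>0$, where $S_i$ has an atomless weak limit:

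- If $\delta\gamma\to\infty$, the limit is normal, since $T$ is asymptotically normal and $T/ET\to1$.
- If $\delta\gamma$ converges, the limit is $T\cos\omega+\sqrt TG\sin\omega$ for some $\omega\in[0,\pi]$ and a non-negative drift.

The pairs $(a_i,b_i)$ stay in a compact subset of $\mathbb R\times(0,\infty)$. Otherwise a weak limit would be concentrated on at most two points of $[-\infty,\infty]$ and have infinite divergence. A normal limit is excluded by the first step. A limit with $\sin\omega=0$ lives on a half-line and is excluded by the support assumption.

Hence a subsequence of the parameters converges, with limit satisfying $\delta>0$ and $\gamma\ge0$. Holding $(\beta,\delta,\mu)$ fixed, $\ell$ extends continuously to $\gamma=0$, and

$$\frac{\partial\ell}{\partial\gamma}=\delta-\frac\gamma\phi E\left[r\frac{K_0(\phi r)}{K_1(\phi r)}\right]\longrightarrow\delta>0\qquad(\gamma\downarrow0).$$

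Indeed $\gamma/\phi\to0$ if $\beta\ne0$, and $K_0/K_1\to0$ boundedly if $\beta=0$. So $\gamma=0$ is not optimal. Every maximizing sequence therefore has a subsequence converging in $\Theta$, which proves the theorem. ∎

### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Write $b^\top\mathbf X=a^\top\mathbf Z+c^\top\mathbf G$, and let $\sigma^2$ be its variance. By induction the earlier factors do not involve $\mathbf G$, so the constraints restrict only $a$. Stein's identity gives, at $b_j$,

$$0=\nabla_cJ=-E[\psi_{\theta_j}(b_j^\top\mathbf X)\mathbf G]+\frac c{\sigma^2}=\frac{1-\kappa}{\sigma^2}\,c .$$

Theorem 1 forces $c=0$. At most $q$ non-zero linear functions of $\mathbf Z$ can be mutually uncorrelated. ∎

*Proof of Theorem 4.* Write $B=D(I+\Delta)B_0$ and absorb $D_{jj}$ into $f_j$. This gives smooth coordinates $(\Delta,\boldsymbol\theta)$ with $\boldsymbol\theta\in\Theta^p$, in which $1/D_{jj}$ is the standard deviation of $f_{\theta_j}$. The unpenalized part of $\mathbf P/n$ becomes

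$$L_n(\Delta,\boldsymbol\theta)=\frac1n\sum_{i,j}\log f_{\theta_j}\big(\{(I+\Delta)\mathbf Z_i\}_j\big)+\log|\det(I+\Delta)|.$$

Let $L=EL_n$ and $\mathcal S=\{0\}\times\prod_j\Theta_j$. By C1, $\nabla_\Delta L(0,\boldsymbol\theta)=0$ for every $\boldsymbol\theta$.

By Theorem 1, (3) and C2, we have $\nabla^2_\Delta L\preceq-cI$ for some $c>0$ on a compact neighbourhood $\mathcal N$ of $\mathcal S$. We take $\mathcal N$ to be the product of a ball in $\Delta$ and a compact subset of $\Theta^p$. There,

$$L(\Delta,\boldsymbol\theta)\le L(0,\boldsymbol\theta)-c\|\Delta\|^2/2,$$

so $\mathcal S$ is exactly the set of maximizers of $L$ on $\mathcal N$.

The functions $\psi_\theta$, $\psi_\theta'$ and $\partial_\theta\psi_\theta$ are bounded, locally uniformly in $\theta$. Finite variances thus give uniform convergence of $L_n$ and $\nabla_\Delta^2L_n$ on $\mathcal N$. The penalty in $\mathbf P/n$ and its Lipschitz constant are $O(\lambda_n)$ there. A maximizer $(\widehat\Delta,\widehat{\boldsymbol\theta})$ of $\mathbf P$ on $\mathcal N$ therefore approaches $\mathcal S$, and is interior with probability tending to one. Comparing it with $(0,\widehat{\boldsymbol\theta})$ gives, for a constant $C$,

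$$\|\widehat\Delta\|\le C\{\|\nabla_\Delta L_n(0,\widehat{\boldsymbol\theta})\|+\lambda_n\}.$$

The entries of this gradient are $-n^{-1}\sum_i\psi_{\widehat\theta_j}(Z_{ij})Z_{il}$ for $j\ne l$. The functions $\psi_\theta(Z_j)Z_l$ are centred and are Lipschitz in $\theta$ with a square-integrable constant. They form a Donsker class (van der Vaart; 1998, Example 19.7). The gradient is thus $O_p(n^{-1/2})$, which proves the rate.

Under C3, $\widehat\theta_j\to\theta_j$ in probability. Interior maximality gives $\nabla_\Delta L_n(\widehat\Delta,\widehat{\boldsymbol\theta})=O(\lambda_n)=o(n^{-1/2})$. Expanding in $\Delta$ and using asymptotic equicontinuity,

$$\kappa_j\widehat\Delta_{jl}+\widehat\Delta_{lj}=-\frac1n\sum_{i=1}^n\psi_{\theta_j}(Z_{ij})Z_{il}+o_p(n^{-1/2}).$$

The summands for $(j,l)$ and $(l,j)$ have variances $\iota_j$ and $\iota_l$. Their covariance is one, because $\operatorname{Cov}(Y,\psi)=1$ at a fit. Since $\kappa_j\kappa_l>1$, each pair of equations can be solved, and the central limit theorem gives the stated limit. ∎
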